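\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}
\begin{frontmatter}

\title{Laplacian Controllability of Interconnected Cells:\\ Undecidability and Universal Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when copies of finitely many graphs, called cells, can be interconnected in unlimited numbers without losing single-input Laplacian controllability. We first study cascades, in which one edge joins each cell to the next and the input is applied to the first cell. We give an exact criterion for all cascades to be controllable, and show that it is decidable for two cells. Our main result is that it is undecidable in general, even if all cells but one are fixed and every cascade is an unweighted tree of maximum degree three. In the second part we allow up to six edges between two cells. For every $k$ we give one cell on $2k+2$ vertices whose copies can be interconnected along any graph that has a spanning tree of maximum degree at most $k+1$. With nine additional vertices, the resulting graph is controllable by every nonconstant binary control vector, whatever its size.
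\end{abstract}

\end{frontmatter}

\section{Introduction}
Whether one input can steer a network of agents that follow the consensus rule depends on the graph of the network and on where the input is applied. The question goes back to Tanner~\cite{tan04}. Symmetries explain many uncontrollable cases~\cite{rah09}, and complete answers are known for families with explicit eigenvectors, such as paths and cycles~\cite{par12}, grids~\cite{not13} and threshold graphs~\cite{agu15b}. Any one graph can be checked by a rank computation. A large network, however, is usually assembled from a few kinds of parts and is extended over time. Its designer needs a guarantee for infinitely many graphs at once.

Hsu~\cite{hsu18} gave two guarantees of this kind. In the first, copies of a controllable cell are attached to the vertices of a structure graph, and the result is controllable exactly when the structure graph is. In the second, copies of an antiregular graph are joined in a chain. Each link may leave from either of two vertices, and every sequence of choices gives a controllable graph. Related constructions appear in~\cite{hud16,hsu19}. Chowdhury and Thomas~\cite{cho26} used repeated bridging to obtain graphs whose Laplacian polynomial is irreducible apart from its trivial factor. These results raise two questions. Is there a finite test that tells which cells may be chained freely? And can one cell serve for structure graphs that are neither chains nor controllable?

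We show that the first answer is no and the second is yes. Call a finite set of two-terminal cells safe if every chain of them is controllable from its first terminal. Safety is decidable for two cells, which covers the chains of~\cite{hsu18} (Corollary~\ref{cor:two}). But there is a fixed safe set of trees for which no algorithm decides whether one more tree can be safely added (Theorem~\ref{thm:main}). Thus no checkable condition, spectral or graph-theoretical, characterizes safety. On the other hand, if a connection may use up to six edges, one six-vertex cell serves for every connected structure graph of maximum degree three. Larger cells serve for larger degrees (Theorem~\ref{thm:univ} and Corollary~\ref{cor:univ}). These networks are controllable by every nonconstant binary control vector, that is, essentially controllable in the sense of~\cite{agu15}.

The closest result on undecidability is due to Quartz, Shevchenko, De~Sterck and Liu~\cite{qua26}. They proved that mortality of $2\times2$ integer matrices is undecidable, by way of reachability under rational M\"obius maps. Our trees produce only maps of determinant one, so we include a proof of the version we need and claim no novelty for undecidability in dimension two. That proof checks a counter machine in several passes, an idea used for wreath products by Lohrey, Steinberg and Zetzsche~\cite{loh15}. The new step is Theorem~\ref{thm:real}, which realizes arbitrary such maps by unweighted trees at one eigenvalue and excludes a loss of controllability at all others. In the second part, the link between irreducibility and controllability is known~\cite{god12}, and Eisenstein's criterion was applied to Laplacians in~\cite{cho26}. What we add is a structure modulo two that survives branching and any number of extra links.

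Section~2 fixes the notation. Section~3 contains the criterion, the realization by trees, the undecidability theorem and the universal cells. Section~4 lists the questions that remain.

\section{Preliminaries}
All graphs are finite, simple, undirected and unweighted. We write $\LL$ or $\LL_H$ for the Laplacian matrix of a graph $H$, and $e_v$ for the unit vector of a vertex $v$. The graph is \emph{controllable by} a binary vector $b$ if the system
\[
\dot x=-\LL x+b\,u(t)
\]
is controllable. It is \emph{controllable from} $v$ if this holds for $b=e_v$.

A \emph{two-terminal cell} is a connected graph with an entry vertex $s$ and an exit vertex $t$, possibly equal. A \emph{library} is a finite set of such cells. The \emph{cascade} $H_1H_2\cdots H_n$ consists of disjoint copies of the cells $H_j$, with one edge from the exit of $H_j$ to the entry of $H_{j+1}$ for each $j<n$. A cascade is called controllable if it is controllable from the entry of $H_1$. A library is \emph{safe} if all cascades of its cells, with repetitions allowed, are controllable.

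Invertible $2\times2$ matrices act as M\"obius maps on the projective line. For a prime $p$, a rational number is a \emph{unit at $p$} if its $p$-adic valuation is zero. In particular, $0$ is not a unit. We use the Popov--Belevitch--Hautus test in the following form.

\begin{thm}\cite{chen99}\label{thm:pbh}
A graph is controllable by $b$ if and only if no eigenvector of $\LL$ is orthogonal to $b$.
\end{thm}

\section{Main Results}
\subsection{A criterion for cascades}
Fix a real number $\lambda$. A \emph{solution} of a cell $H$ is a triple $(x,f,g)$, where $f$ and $g$ are scalars, such that
\[
(\LL_H-\lambda I)x=fe_s-ge_t .
\]
Its \emph{input} is $(x_s,f)$ and its \emph{output} is $(x_t-g,\,g)$. In a cascade, $g$ is the difference of the values at the two ends of the outgoing link. By Theorem~\ref{thm:pbh}, a cascade is uncontrollable exactly when, for some $\lambda$, its cells have solutions, not all zero, such that the first input is zero, each output is the next input, and the last $g$ is zero.

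Let $d_H(\lambda)$ be the determinant of $\LL_H-\lambda I$ with row $t$ and column $s$ deleted. The matrix-tree theorem gives $d_H(0)\ne0$, so $d_H$ has finitely many roots. If $d_H(\lambda)\neq0$, each input belongs to exactly one solution, and by symmetry so does each output. The output is then the input multiplied by an invertible $2\times2$ matrix $T_H(\lambda)$.

Suppose that $H$ is controllable from $s$, so that a solution with zero input and $g=0$ is zero. If $d_H(\lambda)=0$, the solutions with zero input form a space of dimension one, and their outputs form a line $\mathcal O_H(\lambda)$. For every $\lambda$, the inputs of the solutions with $g=0$ form a line $\mathcal I_H(\lambda)$. Indeed, a nonzero solution with $g=0$ exists by counting unknowns, its input is nonzero, and any two such solutions satisfy $fx'_s=f'x_s$ because $\LL_H$ is symmetric.

\begin{thm}\label{thm:crit}
Suppose that every cell of a library is controllable from its entry. The library is not safe if and only if it has cells $A,B_1,\dots,B_n,C$, with $n\ge0$ and not necessarily distinct, and there is a real root $\lambda$ of $d_A$, such that all $d_{B_j}(\lambda)$ are nonzero and
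\begin{equation}\label{eq:crit}
T_{B_n}(\lambda)\cdots T_{B_1}(\lambda)\,\mathcal O_A(\lambda)=\mathcal I_C(\lambda).
\end{equation}
\end{thm}
\begin{pf}
If (\ref{eq:crit}) holds, then $AB_1\cdots B_nC$ is uncontrollable. Conversely, take a shortest uncontrollable cascade, with its $\lambda$ and its solutions. It has at least two cells, so we write it as $AB_1\cdots B_nC$. The solution of $A$ is nonzero, since otherwise $A$ could be deleted. Hence $d_A(\lambda)=0$.

Suppose that $d_{B_j}(\lambda)=0$. Then $B_j$ has a solution with zero input and $g\ne0$. Adding a multiple of it makes $g=0$ in $B_j$, so the shorter cascade $AB_1\cdots B_j$ is uncontrollable. This is a contradiction. Following the nonzero output of $A$ through the cascade now gives (\ref{eq:crit}).\qed
\end{pf}

The next argument parallels the one for mortality with a single invertible matrix~\cite{hec19}.

\begin{cor}\label{cor:two}
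Safety is decidable for libraries of at most two cells.
\end{cor}
\begin{pf}
First test each cell. There are then finitely many choices of $A$, $C$ and $\lambda$. For each choice, every $B_j$ must be the cell other than $A$. Thus (\ref{eq:crit}) asks whether $w^TT^nv=0$ for some $n\geq 0$, where $T,v,w$ have computable algebraic entries. It is decidable whether a linear recurrence of order two over the algebraic numbers has a zero term~\cite{ver85}.\qed
\end{pf}

\begin{exmp}
Let $A$ be an edge with both terminals at the same end, and let $B$ be a single vertex. The only root of $d_A$ is $1$. The lines $\mathcal O_A(1)$ and $\mathcal I_B(1)$ are both spanned by $(-1,1)$. The map $T_B(1)$ sends $(x,f)$ to $(-f,x+f)$, and returns this line to itself after exactly three steps. Hence $AB^n$ is uncontrollable if and only if $n\equiv1\pmod3$, as is known for a path controlled at its second vertex~\cite{par12}.
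\end{exmp}

\subsection{Realizing M\"obius maps by trees}
Consider a rooted tree. For a vertex $v$ other than the root, let $M_v$ be the principal submatrix of $\LL$ on $v$ and its descendants. The \emph{load} of $v$ is the rational function
\[
y_v(\lambda)=1-e_v^T(M_v-\lambda I)^{-1}e_v .
\]
Its poles are the eigenvalues of $M_v$ that have an eigenvector nonzero at $v$. Taking a Schur complement gives
\begin{equation}\label{eq:rec}
y_v=\Phi_\lambda\Big(\sum_{c\text{ child of }v}y_c\Big),\qquad
\Phi_\lambda(y)=1-\frac1{1-\lambda+y}.
\end{equation}
A \emph{conflict} is a common pole of the loads of two children of the same vertex. The following lemma is a form of the known criterion for trees~\cite{ji12}.

\begin{lem}\label{lem:tree}
A tree is controllable from its root if and only if it has no conflict.
\end{lem}
\begin{pf}
Let an eigenvector $x$ vanish at the root. Choose $c$ nearest to the root with $x_c\neq0$, and let $v$ be its parent. The eigenvalue equation at $v$ shows that $x_{c'}\ne0$ for another child $c'$ of $v$. Since $x_v=0$, the restrictions of $x$ are eigenvectors of $M_c$ and $M_{c'}$, which gives a conflict. Conversely, given a conflict, scale the two eigenvectors to take the values $1$ and $-1$ at the two children, and extend them by zero. The result is an eigenvector of $\LL$ that vanishes at the root.\qed
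\end{pf}

A \emph{comb} is a path, called the spine and rooted at its first vertex, in which each vertex carries at most one tooth. A \emph{tooth} is a rooted tree whose root is joined to the spine vertex by an edge, and its load is the load of that root. A spine vertex without a tooth is \emph{bare}. For a tooth $R$ with more than one vertex, a comb is \emph{$R$-admissible} if the following hold.
\begin{itemize}
\item Every tooth is a copy of $R$ or a single leaf, and the last spine vertex carries $R$.
\item The gap between two successive vertices carrying $R$ is empty, or is one bare vertex, two bare vertices, or one vertex carrying a leaf.
\end{itemize}
Put $\Lambda=\{1,2,3,2+\sqrt2,2-\sqrt2\}$.

\begin{lem}\label{lem:comb}
Suppose that $R$ has no conflict and that its load has no pole in $\Lambda$. An $R$-admissible comb has a conflict if and only if some spine vertex carrying a leaf is followed by a spine vertex whose load has a pole at $1$.
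\end{lem}
\begin{pf}
The only pole of the load of a leaf is $1$. It therefore suffices to exclude a common pole $\lambda$ of a tooth $R$ and of the next spine vertex $v$. Let $x$ be an eigenvector of $M_v$ for $\lambda$ with $x_v\ne0$. Let $w$ be the first spine vertex, from $v$ on, that carries $R$, and let $c$ be the root of this tooth. The restriction $x'$ of $x$ to the tooth satisfies $(M_c-\lambda I)x'=x_we_c$. Multiplying by an eigenvector of $M_c$ for $\lambda$ that is nonzero at $c$ gives $x_w=0$.

Thus $w\ne v$, and $\lambda$ is an eigenvalue of the principal submatrix on the gap before $w$, including its leaf if it has one. This submatrix is one of
\[
[\,2\,],\qquad \begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \begin{bmatrix}3&-1\\-1&1\end{bmatrix}.
\]
Hence $\lambda\in\Lambda$, a contradiction.\qed
\end{pf}

We describe a comb by a word read from the root, in which $\mathsf o$ stands for a bare vertex.

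\begin{lem}\label{lem:tooth}
Let $\mathsf p$ stand for a spine vertex whose tooth is a two-vertex path $P$. For $N\ge1$, let $R_N$ be the comb $\mathsf{op}(\mathsf{oop})^N$, regarded as a tooth. Then $R_N$ has no conflict, its load has no pole in $\Lambda$, and its load at $1$ is $-1/N$.
\end{lem}
\begin{pf}
The load of $P$ is $y_P=\Phi_\lambda^2(0)$, with poles $(3\pm\sqrt5)/2$. The comb $R_N$ is $P$-admissible, so it has no conflict by Lemma~\ref{lem:comb}. By (\ref{eq:rec}), its load is obtained from $0$ by applying $y\mapsto\Phi_\lambda^3(y+y_P)$ exactly $N$ times, and then $y\mapsto\Phi^2_\lambda(y+y_P)$. Note that $\Phi_\lambda^{-1}(y)=\lambda-1+1/(1-y)$.
\begin{itemize}
\item For $\lambda=1$, the map $\Phi_\lambda$ has order three and $y_P=1$. The load is $\Phi_1^{-1}(N+1)=-1/N$.
\item For $\lambda=2$, it has order two and $y_P=0$. The load is $0$ or $\Phi_2(0)=2$.
\item For $\lambda=3$, it has order three and $y_P=3$. The load is $2-1/(3N+2)$.
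\item For $\lambda=2+\sqrt2$, it has order four and $y_P=2$. The repeated map is $y\mapsto1+\sqrt2-1/(1+y)$, so after $N$ steps $\sqrt2\le y<\infty$. Then $\Phi_\lambda(y+2)\in[0,1)$, and $\Phi_\lambda$ is finite on this interval.
\end{itemize}
The load has rational coefficients, so $2-\sqrt2$ is not a pole either.\qed
\end{pf}

\begin{thm}\label{thm:real}
Given $G_1,\dots,G_m\in\SL_2(\Q)$, one can construct cells $H_1,\dots,H_m$, and then from any $z\in\Q$ a cell $Z$, with the following properties.
\begin{enumerate}
\item Every cascade of these cells is a tree of maximum degree at most three.
\item A cascade is uncontrollable if and only if it contains a block $ZH_{i_1}\cdots H_{i_n}$ with $n\ge0$, followed by $Z$ or by the end of the cascade, such that $G_{i_1}\cdots G_{i_n}(0)=z$.
\end{enumerate}
\end{thm}
\begin{pf}
Write $\tau_a(y)=y+a$ and $S(y)=-1/y$. By Gaussian elimination, each $G_i$ is a composition of copies of $S$ and of maps $\tau_a$ with $a\in\Q$. Let $N$ be a common denominator of these numbers $a$. Let $\mathsf r$ and $\mathsf l$ stand for spine vertices carrying $R_N$ and a leaf, respectively. At $\lambda=1$, the letters $\mathsf o$ and $\mathsf r$ transform the load of the next spine vertex by $\Phi=\Phi_1$ and by $\Phi\tau_{-1/N}$. At the end of the spine they are applied to $0$.

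Let $\Gamma$ be the monoid generated by these two maps. Since $\Phi^3$ is the identity, $\Gamma$ contains $\tau_{-1/N}$ and $\tau_{-1}$. Since $\Phi\tau_{-1}$ is an involution, $\Gamma$ contains $\tau_1=\Phi\tau_{-1}\Phi$. It follows that $\Gamma$ contains $\tau_{1/N}$ and $S=\Phi^2\tau_1$. Thus $\Gamma$ is a group that contains every $G_i$ and every map from $\SL_2(\Z)$. Because $\Gamma$ is a group, each of its elements is represented by a word that begins and ends with $\mathsf r$. We may also delete every occurrence of $\mathsf{ooo}$. Call the resulting words reduced. They can be found by enumeration.

Let $H_i$ be the comb of a reduced word for $G_i$. Let $Z$ be the comb $w'\,\mathsf l\,w''$, where $w'$ is a reduced word for $\tau_{-1}$, and $w''$ is a reduced word for a map in $\SL_2(\Z)$ that sends $z$ to $\infty$. The terminals of each cell are the first and last vertices of its spine. Every cascade is then an $R_N$-admissible comb of maximum degree at most three.

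By Lemmas~\ref{lem:tree}--\ref{lem:tooth}, a cascade is uncontrollable exactly when, at $\lambda=1$, some copy of $Z$ receives the load $z$ from the cells after it. Suppose that a copy of $Z$ receives any other load. Then its vertex $\mathsf l$ has load $\Phi(\infty)=1$, so its entry has load $0$, just as if the cascade ended before it. Evaluating the loads from the end of the cascade toward the root proves the second property.\qed
\end{pf}

\subsection{Undecidability of safety}
We now construct maps $G_i$ for which the orbit of $0$ is undecidable.

A \emph{program} has states $0,1,\dots,Q$, two integer counters $c_1,c_2$, and finitely many arcs $(q,q',\delta,\mu)$ with $\delta\in\{-1,0,1\}^2$ and $\mu\in\{0,1,2\}$. Such an arc leads from state $q$ to state $q'$ and adds $\delta$ to the counters. If $\mu\ne0$, it may be used only if $c_\mu=0$ afterwards. The program \emph{accepts} $n\ge1$ if some run leads from state $1$ with counters $(n,0)$ to state $0$ with $c_1=0$.

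There is a program whose set of accepted numbers is undecidable. To see this, take a machine with two nonnegative registers $k_1,k_2$ whose halting on the inputs $(k_1,0)$ is undecidable~\cite[Ch.~14]{min67}. Store its registers as $n=2^{k_1}3^{k_2}$. Each increment, decrement or zero test becomes a finite list of rules that replace $n=aj+b$ by $a'j+b'$, where $j\ge0$ is an integer. Starting from the counters $(n,0)$, a program executes such a rule as follows: add $(-b,b')$; add $(-a,a')$ any number of times; test $c_1$; add $(1,-1)$ any number of times; test $c_2$. Long steps are split into unit steps. The halting state is state $0$, and it is given a loop that decreases $c_1$. We fix this program.

Choose distinct primes $p_1,\dots,p_7$, all larger than $4Q+3$ and congruent to $1$ modulo $2^{10}$. Let $\nu_i$ be the $p_i$-adic valuation. For $\pi=(t,c_1,c_2)\in\Z^3$ put
\[
\ell_i(\pi)=100t+ic_1+i^2c_2,\qquad \varphi(\pi)=\prod_{i=1}^7p_i^{6\ell_i(\pi)},
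\]
and let $\kappa=(p_1\cdots p_7)^2$ and $\varepsilon=2^{10}p_1\cdots p_7$. The following affine maps are called \emph{letters}. Each leads from a source phase to a target phase.
\[
\begin{array}{lll}
0\to0:&x\mapsto\varphi(1,\delta)(x-4q\varepsilon)+(4q'+\mu)\varepsilon,&(q,q',\delta,\mu)\text{ an arc};\\
1\to1:&x\mapsto\varphi(-1,0,j)(x-d_1\kappa\varepsilon),&j\in\{0,\pm1\},\ d_1\in\{0,1\};\\
2\to2:&x\mapsto\varphi(1,j,0)(x-d_2\kappa^2\varepsilon),&j\in\{0,\pm1\},\ d_2\in\{0,2\};\\
0\to1:&x\mapsto\kappa x;&\\
1\to2:&x\mapsto\kappa x.&
\end{array}
\]
The last two letters are the \emph{switches}. For $n\ge1$ there is also a \emph{start letter}
\[
0\to0:\quad x\mapsto\varphi(n,n,0)(x+3\varepsilon)+4\varepsilon,
\]
which may occur only at the beginning of a word. Let $\xi_n$ be its value at $0$.

In this subsection words are read in the order of application. A nonempty word is \emph{consistent} if the target phase of each letter is the source phase of the next. It defines a walk in $\Z^3$ from the origin, in which each letter moves by the argument of its $\varphi$ and a switch does not move. A letter $\sigma\to\sigma$ \emph{deposits} the coefficient of $\kappa^\sigma\varepsilon$ in the bracket containing $x$ at the point it leaves. It deposits the coefficient in the final summand, if there is one, at the point it reaches.

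Let $D(\pi)$ be the total deposit at $\pi$. Within a phase, $t$ is strictly monotone along the walk, so $|D(\pi)|\le4Q+3$. If the word has $h$ switches and ends in phase $\sigma$ at the point $\pi^*$, then by induction it acts as $x\mapsto\gamma x+\beta$, where
\begin{equation}\label{eq:word}
\gamma=\kappa^h\varphi(\pi^*),\qquad \beta=\kappa^\sigma\varepsilon\sum_\pi D(\pi)\,\varphi(\pi^*-\pi).
\end{equation}

\begin{lem}\label{lem:val}
For a consistent word, every $\nu_i(\gamma)$ is even and nonzero. If $D$ is not identically zero, then $\nu_i(\beta)$ is an odd integer for all but at most $h(h+1)$ indices $i$, and in particular $\beta\neq0$.
\end{lem}
\begin{pf}
Each step changes every $\ell_i$ strictly in the same direction as $t$. We have $\nu_i(\gamma)=2h+6\ell_i(\pi^*)$. This is nonzero by monotonicity if $h=0$, and it is not divisible by $6$ if $h$ is $1$ or $2$.

In each phase select, among the visited points with $D(\pi)\neq0$, the one with the largest $t$, if there is any. At most $h+1$ points are selected, and only these can maximize an $\ell_i$ on the support of $D$. Two distinct points have the same value of $\ell_i$ for at most two indices $i$, since the difference is a nonzero polynomial in $i$ of degree at most two. So, for all but $h(h+1)\le6$ indices, the sum in (\ref{eq:word}) has a unique term of least valuation. The nonzero deposits are units at $p_i$, and hence $\nu_i(\beta)$ is odd.\qed
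\end{pf}

\begin{lem}\label{lem:run}
The program accepts $n$ if and only if $D\equiv0$ for some consistent word that begins with the start letter of $n$ and ends in phase $2$.
\end{lem}
\begin{pf}
Suppose that $D\equiv0$. At a given point let $-d_1$ and $-d_2$ be the deposits of phases $1$ and $2$. At the origin $3-d_1-d_2=0$, so both phases visit the origin. Hence phase $1$ stays in the plane $c_1=0$ and phase $2$ stays in the plane $c_2=0$. At each later point of phase $0$,
\[
4(q'-q)+\mu-d_1-d_2=0.
\]
Here $q'$ and $\mu$ belong to the arriving arc, with $q'=1$ and $\mu=0$ for the start letter. The state $q$ belongs to the departing arc, with $q=0$ at the last point. Both $\mu$ and $d_1+d_2$ lie in $\{0,1,2,3\}$, so $q=q'$ and $d_1+d_2=\mu$.

The arcs therefore form a path from state $1$ to state $0$. A point with $\mu\ne0$ is visited in phase $\mu$, so $c_\mu=0$ there. The last point is where phase $1$ begins, so it has $c_1=0$. Thus the arcs form an accepting run.

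Conversely, follow an accepting run in phase $0$, through the points $(t,c_1(t),c_2(t))$ with $n\le t\le t^*$. For $-1\le t<n$ put $c_1(t)=\max(t,0)$ and $c_2(t)=0$. In phase $1$ descend through the points $(t,0,c_2(t))$ to $t=-1$. In phase $2$ ascend through the points $(t,c_1(t),0)$ to $t=t^*$, and take one more step. For $\mu=1,2$, phase $\mu$ passes through the origin and through every point where $c_\mu$ was tested. Depositing $-\mu$ at exactly these points gives $D\equiv0$.\qed
\end{pf}

\begin{lem}\label{lem:orbit}
There are $G_1,\dots,G_m\in\SL_2(\Q)$ for which it is undecidable whether a given nonzero $z\in\Q$ is the image of $0$ under a product of the $G_i$.
\end{lem}
\begin{pf}
Let $\theta(x)=(5x+3)/(3x+5)$, so that $\theta^2(x)=(17x+15)/(15x+17)$. For each letter $a:\sigma\to\sigma'$ other than a start letter, put $F_a=\theta^{\sigma'}a\,\theta^{-\sigma}$. All determinants involved are rational squares, so these maps come from $\SL_2(\Q)$. We claim that the program accepts $n$ if and only if a product of the $F_a$ sends $\xi_n$ to $\theta^2(0)$. If $n$ is accepted, Lemma~\ref{lem:run} and (\ref{eq:word}) give such a product.

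Conversely, suppose that such a product is given. We first count its switches, working with rational numbers of odd denominator. In the coordinate $\zeta=(1+x)/(1-x)$, the map $\theta$ is multiplication by $4$. Each letter $a$ has a matrix congruent to $I$ modulo $2^{10}$. The change of coordinate costs at most a factor $2$ in this modulus, and conjugation by $\theta^\sigma$ costs at most a factor $16$. So in the coordinate $\zeta$, the map $\theta^\sigma a\,\theta^{-\sigma}$ has a matrix congruent to $I$ modulo $32$. Hence $F_a$ multiplies $\zeta$ by $4^{\sigma'-\sigma}$ modulo $32$. Initially $\zeta\equiv1$ and finally $\zeta=16$, so there are exactly two switches.

Put the start letter in front of the word, and cut the word into maximal consistent segments. The numbers $h(h+1)$ of the segments add up to at most $6$. By Lemma~\ref{lem:val}, there is an index $i$ such that every segment has $\beta=0$ or $\nu_i(\beta)$ odd. Starting from $0$, we apply the segments in turn, with one of the maps $\theta^{\pm1},\theta^{\pm2}$ between any two of them. At the prime $p_i$ the following hold.
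\begin{itemize}
\item The first segment sends $0$ to its $\beta$, which is not a unit.
\item The maps $\theta^{\pm1},\theta^{\pm2}$ send nonunits to units, since all their coefficients are units.
\item A segment sends a unit $x$ to a nonzero nonunit, since $\nu_i(\gamma x)$ is even and nonzero, while $\beta=0$ or $\nu_i(\beta)$ is odd.
\end{itemize}
So the output $x^*$ of the last segment is a nonunit, and it is nonzero if there are several segments. If the last phase is $\sigma$, then $\theta^{\sigma-2}(x^*)=0$. This forces $\sigma=2$ and $x^*=0$. Hence there is only one segment, and its $\beta$ is zero. By Lemmas~\ref{lem:val} and~\ref{lem:run}, the program accepts $n$. This proves the claim.

Finally, take for the $G_i$ the maps $\theta^{-2}F_a^{-1}\theta^2$, and let $z=\theta^{-2}(\xi_n)$. This is a nonzero rational number because $\xi_n$ is an integer.\qed
\end{pf}

\begin{thm}\label{thm:main}
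There is a safe library $\mathcal H$ such that no algorithm decides, for a given cell $Z$, whether $\mathcal H\cup\{Z\}$ is safe. This remains true if $\{Z\}$ is required to be safe and every cascade of $\mathcal H\cup\{Z\}$ is required to be a tree of maximum degree at most three.
\end{thm}
\begin{pf}
Apply Theorem~\ref{thm:real} to the maps of Lemma~\ref{lem:orbit}, and let $\mathcal H=\{H_1,\dots,H_m\}$. A cascade without $Z$ is controllable, so $\mathcal H$ is safe. For $z\ne0$ the library $\{Z\}$ is safe as well. The union is unsafe exactly when a product of the $G_i$ sends $0$ to $z$.\qed
\end{pf}

\begin{cor}
For the libraries of Theorem~\ref{thm:main} that are not safe, the length of a shortest uncontrollable cascade is not bounded by any computable function of the number of vertices of $Z$.
\end{cor}
\begin{pf}
With such a bound, finitely many rank tests would decide safety.\qed
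\end{pf}

\subsection{Universal cells}
We now leave cascades and allow several edges between two cells. Call a graph \emph{paired} if its vertices are $r$, the pairs $V_j=\{a_j,b_j\}$ for $1\le j\le m$ with $m\ge2$, and $y_1,y_2,z_1,z_2$, and if the following hold.
\begin{enumerate}
\item[(P1)] The neighbors of $r$ are $a_1$ and $b_1$, and these two are not adjacent.
\item[(P2)] For $j\ge2$, the vertices $a_j$ and $b_j$ have the same neighbors in $V_1\cup\dots\cup V_{j-1}$. The number of these earlier neighbors is odd, and exactly one of them lies in $V_{j-1}$.
\item[(P3)] The edges that meet $\{y_1,y_2,z_1,z_2\}$ are $a_my_1$, $a_my_2$, $y_1z_1$, $y_2z_2$, $z_1a_m$ and $z_1b_m$.
\end{enumerate}

\begin{lem}\label{lem:paired}
For a paired graph, $\chi(\lambda)=\det(\lambda I-\LL)/\lambda$ is irreducible over $\Q$, and the graph is controllable by every nonconstant binary vector.
\end{lem}
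\begin{pf}
Put $M=\LL-I$. We first work modulo $2$. Let $w_j$, $w_Y$ and $w_Z$ be the indicator vectors of $V_j$, $\{y_1,y_2\}$ and $\{z_1,z_2\}$, and let $W$ be their span. The matrix $\LL$ sends the indicator vector of a set to the sum of $e_u+e_v$ over the edges $uv$ leaving that set.

Each earlier neighbor of $V_j$, which for $j=1$ means $r$, contributes $w_j$ to $\LL w_j$. Each vertex of $V_j$ that is joined to a later pair $V_k$ contributes $w_k$. Hence
\[
Mw_j\in w_{j+1}+\operatorname{span}(w_{j+2},\dots,w_m)\qquad(j<m).
\]
Using (P3) as well, we find
\[
Mw_m=w_m+w_Y,\qquad Mw_Y=w_Y+w_Z,\qquad Mw_Z=w_m+w_Y .
\]
Put $w_{m+1}=w_m+w_Y$ and $w_{m+2}=w_m+w_Z$. Then $M$ sends $w_m$ to $w_{m+1}$, then to $w_{m+2}$, and then to $0$. So $M$ is nilpotent on $W$. Its kernel in $W$ is spanned by $w_{m+2}$, and $MW=W':=\operatorname{span}(w_2,\dots,w_{m+2})$.

Since $M$ is symmetric, $W^\perp=W\oplus\langle e_r\rangle$ is invariant. We have $Me_r=e_r+w_1$, so $M$ is the identity on $W^\perp/W$. Its action on the quotient by $W^\perp$ is dual to its action on $W$, and is therefore nilpotent. It follows that
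\begin{equation}\label{eq:mod2}
\chi(\lambda+1)\equiv\lambda^{2m+4}\pmod 2 .
\end{equation}

Next let $Mx=0$. Then $x$ is orthogonal to $W'$, so $x=\alpha e_{a_1}+\alpha' e_r+w$ with $w\in W$. By (P1) and (P2), the degree of $a_1$ is odd and $Me_{a_1}\in e_r+W'$. Thus $Mx\in(\alpha+\alpha')e_r+\alpha'w_1+W'$, which forces $\alpha=\alpha'=0$. So the whole kernel of $M$ modulo $2$ is spanned by $w_{m+2}$.

We now return to the integers. Let $v$ be the indicator vector of $\{a_m,b_m,z_1,z_2\}$, which reduces to $w_{m+2}$. If $V_m$ has $d$ earlier neighbors, then $2d+4$ edges leave this set. Hence $v^TMv=2d\equiv2\pmod4$. In an integral basis that begins with $v$, the bilinear form of $M$ has a matrix
\[
\begin{bmatrix}2d&2c^T\\2c&M'\end{bmatrix}
\]
with $c$ integral. Here $\det M'$ is odd, because the kernel modulo $2$ has dimension one. Therefore $\chi(1)=\pm\det M\equiv2\pmod4$. By (\ref{eq:mod2}) and Eisenstein's criterion, $\chi$ is irreducible.

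In particular, all eigenvalues of $\LL$ are simple. Let $b$ be binary and nonconstant. It is not orthogonal to the constant eigenvector. If it were orthogonal to the eigenvector of one root of $\chi$, then by Galois conjugation it would be orthogonal to those of all roots, and so it would be constant. Theorem~\ref{thm:pbh} completes the proof.\qed
\end{pf}

For $k\ge1$, the cell $U_k$ consists of the pairs $P_i=\{u_i,v_i\}$ for $0\le i\le k$. Its edges are $u_iv_i$ for all $i$, together with $u_{i-1}u_i$ and $u_{i-1}v_i$ for $i\ge1$. Thus $U_k$ is a chain of $k$ triangles with a pendant vertex. Its \emph{sockets} are $(P_{i-1},P_i)$ for $1\le i\le k$.

The \emph{base} is the nine-vertex paired graph with $m=2$ whose edges are $a_1a_2$, $a_1b_2$ and those in (P1) and (P3). It has the single socket $(V_1,V_2)$. A \emph{$U_k$-network} is any graph obtained from the base by finitely many of the following operations, in any order.
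\begin{enumerate}
\item \emph{Plugging.} Choose an unused socket $(P,P')$ and add a new copy of $U_k$. Join the first vertex of $P$ to $u_0$ and $v_0$ of the new copy. Join $u_0$ and $u_k$ of the new copy to both vertices of $P'$.
\item \emph{Linking.} Choose two pairs in the copies of $U_k$ with no edge between them, and add all four edges between them.
\end{enumerate}

\begin{thm}\label{thm:univ}
Every $U_k$-network is controllable by every nonconstant binary vector, and in particular from every vertex.
\end{thm}
\begin{pf}
We show by induction that the pairs can be ordered so that the graph is paired and the two pairs of each unused socket are consecutive. This holds for the base, and neither operation affects (P1) or (P3).

When plugging, insert $P_0,\dots,P_k$ between $P$ and $P'$. Each new pair has exactly one earlier neighbor, which lies in the preceding pair. The pair $P'$ gains two earlier neighbors, and exactly one of them lies in its new predecessor $P_k$.

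When linking, the two chosen pairs are not consecutive, since consecutive pairs have edges between them. The later pair gains two earlier neighbors, and neither lies in its predecessor. So (P2) is preserved in both cases, and Lemma~\ref{lem:paired} applies.\qed
\end{pf}

\begin{cor}\label{cor:univ}
Let $\mathbb G$ be a graph on $n$ vertices with a spanning tree of maximum degree at most $k+1$. There is a $U_k$-network with $(2k+2)n+9$ vertices that becomes $\mathbb G$ when the base is deleted and each cell is contracted to a vertex.

If $\mathbb G$ is connected with maximum degree $\Delta\ge2$ and diameter $d$, one may take $k=\Delta-1$. The network can then be chosen with maximum degree at most $10$ and diameter at most $(\Delta+1)(d+1)+2$.
\end{cor}
\begin{pf}
Root the spanning tree at a vertex of degree at most one, so that every vertex has at most $k$ children. Plug the cell of the root into the base, and plug every other cell into the cell of its parent. Use one linking operation for each remaining edge of $\mathbb G$.

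If $k=\Delta-1$, each cell has $\Delta$ pairs, so no pair needs to be linked twice. A vertex of a cell then has one neighbor in its own pair and at most two from linking. Apart from these it has at most three earlier and four later neighbors. The vertices of the base have degree at most six. The diameter bound follows because $U_k$ has diameter $k+1$, while the base has diameter five and lies within distance three of the root cell.\qed
\end{pf}

Unlike the composite graph of~\cite{hsu18}, this construction does not need $\mathbb G$ to be controllable. Some restriction on $\mathbb G$ is unavoidable for a fixed cell. If $\mathbb G$ is a large star, two leaf cells are attached to the central cell in the same way. Exchanging them is an automorphism, so some eigenvector vanishes on the central cell.

\begin{exmp}
The cell $U_1$ is the four-vertex antiregular graph. Its copies can be interconnected along any graph with a Hamiltonian path, such as a grid, a hypercube or a complete graph. The six-vertex cell $U_2$ serves for every connected graph of maximum degree three. Binary trees and cubic expanders thus give networks of bounded degree and logarithmic diameter that are controllable from every vertex. Controllability persists when any of the four-edge links are added or removed as a whole.
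\end{exmp}

\section{Conclusions and Future Works}
We have studied which cells guarantee Laplacian controllability for all of their interconnections. For cascades with single links, this property has an exact description by $2\times2$ matrices. It is decidable for two cells and undecidable in general, already for trees of maximum degree three. With connections of four or six edges, one explicit cell gives the guarantee for all connected structure graphs of a given maximum degree.

Our undecidable library has many cells, and they are very large. We do not know whether three cells suffice, or whether undecidability persists when all cells are the same graph with the same entry and different exits. We also do not know whether a universal cell exists when each connection must be a single edge. Finally, our results concern exact controllability only, and the control energy of the networks of Theorem~\ref{thm:univ} remains to be estimated.

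\begin{thebibliography}{99}
\bibitem{tan04} H.~G. Tanner, On the controllability of nearest neighbor interconnections, in: Proc. 43rd IEEE Conf. Decision and Control, 2004, pp. 2467--2472.
\bibitem{rah09} A.~Rahmani, M.~Ji, M.~Mesbahi, M.~Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, SIAM J. Control Optim. 48 (2009) 162--186.
\bibitem{par12} G.~Parlangeli, G.~Notarstefano, On the reachability and observability of path and cycle graphs, IEEE Trans. Automat. Control 57 (2012) 743--748.
\bibitem{not13} G.~Notarstefano, G.~Parlangeli, Controllability and observability of grid graphs via reduction and symmetries, IEEE Trans. Automat. Control 58 (2013) 1719--1731.
\bibitem{agu15b} C.~O. Aguilar, B.~Gharesifard, Laplacian controllability classes for threshold graphs, Linear Algebra Appl. 471 (2015) 575--586.
\bibitem{hsu18} S.-P. Hsu, Laplacian controllability of interconnected graphs, arXiv:1808.03022 (2018).
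\bibitem{hud16} M.~Hudoba de Badyn, M.~Mesbahi, Growing controllable networks via whiskering and submodular optimization, arXiv:1609.08733 (2016).
\bibitem{hsu19} S.-P. Hsu, P.-Y. Yang, Generalizing Laplacian controllability of paths, arXiv:1902.05671 (2019).
\bibitem{cho26} Z.~Chowdhury, R.~R. Thomas, Uniformly weighted graphical designs, arXiv:2608.27624 (2026).
\bibitem{agu15} C.~O. Aguilar, B.~Gharesifard, Graph controllability classes for the Laplacian leader-follower dynamics, IEEE Trans. Automat. Control 60 (2015) 1611--1623.
\bibitem{qua26} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, J.~Liu, Mortality is undecidable for $2\times2$ integer matrices, arXiv:2611.06562 (2026).
\bibitem{loh15} M.~Lohrey, B.~Steinberg, G.~Zetzsche, Rational subsets and submonoids of wreath products, Inform. and Comput. 243 (2015) 191--204.
\bibitem{god12} C.~Godsil, Controllable subsets in graphs, Ann. Comb. 16 (2012) 733--744.
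\bibitem{chen99} C.-T. Chen, Linear System Theory and Design, 3rd ed., Oxford University Press, 1999.
\bibitem{hec19} C.~C. Heckman, The $2\times2$ matrix mortality problem and invertible matrices, arXiv:1912.09991 (2019).
\bibitem{ver85} N.~K. Vereshchagin, Occurrence of zero in a linear recursive sequence, Math. Notes 38 (1985) 609--615.
\bibitem{ji12} Z.~Ji, H.~Lin, H.~Yu, Leaders in multi-agent controllability under consensus algorithm and tree topology, Syst. Control Lett. 61 (2012) 918--925.
\bibitem{min67} M.~L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
\end{thebibliography}

\end{document}
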